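\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\bz}{{\bm z}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bb}{{\bm b}}
\newcommand{\bone}{{\bm 1}}
\newcommand{\btheta}{{\bm \theta}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{Submodular Maximization with a Bounded Curvature under a Knapsack Constraint: Quasi-Polynomial Time Is Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal approximation ratio for maximizing a monotone submodular function of curvature $c$ under a knapsack constraint is $1-c/\ee$. Yoshida came within $\epsilon$ of it in time $\poly(n)\cdot 2^{\poly(1/\epsilon)}$. Time $\poly(n,1/\epsilon)$ suffices when $c=0$, when $c=1$, and for every $c$ under a matroid constraint.

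We prove unconditionally that no such fully polynomial scheme exists for a knapsack constraint. Moreover, an algorithm that makes $T(\epsilon)\cdot n^{O(1)}$ value queries must have $T(\epsilon)\ge 2^{2^{\Omega(\sqrt{\log(1/\epsilon)})}}$. On the other hand, we achieve the ratio $1-c/\ee-\epsilon$ in time $n^{O(\log^4(1/\epsilon))}$. Hence the complexity of the problem is quasi-polynomial in $n$ and $1/\epsilon$.

As an application, we show that under a constant number of linear equations with polynomially bounded integer coefficients, the exact ratio $1-1/\ee$ is attainable in quasi-polynomial time but not in polynomial time.
\end{abstract}

\section{Introduction}

Let $f:2^E\to\bbR_+$ be a monotone submodular function with $f(\emptyset)=0$, given by a value oracle. Let $w:E\to[0,1]$ be a weight function, and let $n=|E|\ge2$. We study the problem
\[
\text{maximize } f(S)\quad\text{subject to } w(S)\le 1 \text{ and } S\subseteq E .
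\]
If $f$ is linear, this is the knapsack problem, which has a fully polynomial-time approximation scheme~\cite{IK}. For general $f$, the ratio $1-1/\ee$ is achievable in polynomial time~\cite{Svi}, and it is optimal~\cite{NW}. The two cases are the extreme values of the \emph{curvature}~\cite{CC}
\[
c_f=1-\min_{e\in E:\,f(e)>0}\frac{f(E)-f(E-e)}{f(e)}\in[0,1].
\]

Sviridenko, Vondr\'ak, and Ward~\cite{SVW} obtained the ratio $1-c_f/\ee-\epsilon$ under a matroid constraint in time $\poly(n,1/\epsilon)$. They also showed that $1-c_f/\ee$ cannot be improved, even under a cardinality constraint. Yoshida~\cite{Yos} obtained the same ratio under a knapsack constraint, but in time $\poly(n)\cdot(1/\epsilon)^{\poly(1/\epsilon)}$.

At both ends of the range of curvature, the classical algorithms give Yoshida's guarantee in time $\poly(n,1/\epsilon)$. One would therefore expect a single fully polynomial scheme that contains both of them. Our first result is that there is none.

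We call a (randomized) algorithm \emph{$\epsilon$-optimal} if, on every instance, it outputs a feasible set $S$ with $\E[f(S)]\ge(1-c_f/\ee-\epsilon)f(O)$, where $O$ is an optimal solution.

\begin{theorem}\label{the:lower}
There is a constant $C$ with the following property. Let $K\ge2$, $1\le d\le K$, and $n\ge K^C$ be integers, and let $\epsilon\le 2^{-C(d\log K)^2}$. Then every $\epsilon$-optimal algorithm makes more than $\min\{n^d,2^K\}$ value queries in the worst case on instances with $n$ elements.
\end{theorem}

\begin{corollary}\label{cor:lower}
The following hold as $\epsilon\to0$.
\begin{itemize}
\item[(i)] For $n=\lceil1/\epsilon\rceil$, an $\epsilon$-optimal algorithm needs $n^{\Omega(\sqrt{\log n}/\log\log n)}$ queries.
\item[(ii)] For every fixed $d_0$, an $\epsilon$-optimal algorithm that makes at most $T(\epsilon)\cdot n^{d_0}$ queries has $T(\epsilon)\ge2^{2^{\Omega(\sqrt{\log(1/\epsilon)})}}$.
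\end{itemize}
\end{corollary}

Thus the factor $2^{\poly(1/\epsilon)}$ in~\cite{Yos} cannot be lowered even to a quasi-polynomial in $1/\epsilon$. Our second result shows that it can be removed if the exponent of $n$ is allowed to grow slowly.

\begin{theorem}\label{the:upper}
For every $\epsilon\in(0,1/2]$, there is an $\epsilon$-optimal algorithm with running time $n^{O(\log^4(1/\epsilon))}$.
\end{theorem}

In terms of $N=\max\{n,1/\epsilon\}$, the complexity of the problem is therefore $N^{(\log N)^{\Theta(1)}}$. We do not determine the power of the logarithm, which lies between $1/2$ and $4$. A gap also remains between Corollary~\ref{cor:lower}(ii) and the bound of~\cite{Yos}. The curvature of our hard instances tends to zero with $\epsilon$, so the lower bound concerns running times that are uniform in $c_f$, as those in~\cite{SVW,Yos} are.

Both theorems come from a study of the \emph{exact-weight} constraint $p(S)=B$, where $p$ takes polynomially bounded integer values. Linear functions can be maximized exactly under this constraint by dynamic programming. One might then hope for the ratio $1-1/\ee$ for monotone submodular functions. We show in Section~\ref{sec:app} that this ratio, too, takes quasi-polynomial time.

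\subsection{Proof technique}

For the lower bound, we let $f=g+k\cdot p$, where $g$ is submodular and $p$ is proportional to $w$. The linear term forces a good solution to fill the knapsack exactly. One integer equation can encode a vector equation, so we can require that a solution consists of $k$ elements whose associated vectors sum to zero.

We choose these vectors to be nearly orthogonal, with inner products $O(1/D)$ after normalization. If $k$ unit vectors sum to zero, then their pairwise inner products sum to $-k$. We add a multiple of this sum to the size of the set before applying the usual concave profile $1-\ee^{-s}$. The perturbation is small enough on each pair to preserve submodularity, yet it costs \emph{every} exact solution the value of $\Omega(D)$ elements. We then hide a solution of full value. It can be detected only by guessing $\Omega(D)$ of its elements or a constant fraction of its vectors. The weights have $O(D^2\log^2k)$ bits, which explains the square root in Corollary~\ref{cor:lower}.

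For the algorithm, we round the linear part of $f$ to integers of size at most $P=\poly(1/\epsilon)$ and match the rounded value of $O$ exactly. There are two ingredients.

The first is a simplex method for submodular objectives. Under $d$ equations, it finds a nearly feasible set that attains the ratio $1-1/\ee$ up to the value of $O(d)$ elements. The method is guided by the Lov\'asz extension of the Filmus--Ward potential~\cite{FW}. This extension is convex, so a first-order gain survives along a whole edge of the polytope.

The second is a structure theorem. After guessing $O(\log^4P)$ elements, every other element is either \emph{flexible} or \emph{rigid}. Errors on flexible elements can be repaired exactly using the guessed ones, and $O$ has only $n^{O(\log P)}$ possible traces on the rigid ones. We pay for all losses by also guessing the $O(\log^4P)$ most valuable elements of $O$.

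\subsection{Related work}

The closest work is~\cite{Yos}. We use the decomposition into a submodular and a linear function from~\cite{SVW}. Feldman~\cite{Fel} simplified the algorithm for such sums over a solvable polytope, but his output is fractional. For the ratio $1-1/\ee-\epsilon$, which ignores curvature, Ene and Nguyen~\cite{EN} gave a nearly linear-time algorithm.

Mizrachi et al.~\cite{MSSU} obtained $1-1/\ee-\epsilon$ for a constant number of packing and covering constraints, violating the latter by a factor of $1-\epsilon$. They also gave a pseudo-polynomial dynamic program with ratio $1/\ee$ that violates the covering constraints by a factor of two. Bruggmann and Zenklusen~\cite{BZ} showed that a local optimum for the polyhedral neighborhood is a $1/2$-approximation. Paying for additive losses by partial enumeration goes back to~\cite{NW,Svi}. Our repair step is in the spirit of the absorbing method of extremal combinatorics.

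Hiding an optimal set inside a symmetric function is due to Nemhauser and Wolsey~\cite{NW}; see also~\cite{Von}. Our function $H$ in Section~\ref{subsec:planted} is a continuous version of such a construction. These arguments rule out ratios above the threshold, whereas we need to get below it. Jiang et al.~\cite{JCZYC} recently perturbed the profile $1-\ee^{-s}$ adaptively to show that deterministic algorithms need $\Omega(n^{4/3})$ queries to attain exactly $1-1/\ee$. Doron-Arad, Kulik, and Shachnai~\cite{DKS} ruled out an FPTAS for a linear objective under a knapsack and a matroid constraint. Their hardness comes from the matroid oracle, while our constraint is explicit.

\subsection{Organization}
Section~\ref{sec:pre} fixes notation. Section~\ref{sec:red} derives the results above from two theorems on exact-weight constraints, which are proved in Sections~\ref{sec:hard} and~\ref{sec:alg}. Section~\ref{sec:app} gives the application to systems of linear constraints.

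\section{Preliminaries}\label{sec:pre}

We write $[n]=\{1,\dots,n\}$, $f(e)=f(\{e\})$, and $f_S(T)=f(S\cup T)-f(S)$. A number- or vector-valued function on $E$ is extended to subsets by summation. The characteristic vector of $S$ is $\bone_S$, and $\triangle$ denotes symmetric difference. Running times count arithmetic operations and oracle queries.

For $\bx\in[0,1]^E$, the random set $R(\bx)$ contains each $e$ independently with probability $\bx(e)$. The \emph{multilinear extension} of $g$ is $G(\bx)=\E[g(R(\bx))]$. For monotone submodular $g$ and any $O\subseteq E$,
\begin{equation}\label{eq:grad}
\sum_{o\in O}\frac{\partial G}{\partial x_o}(\bx)\ge\E[g_{R(\bx)}(O)]\ge g(O)-G(\bx).
\end{equation}
The \emph{Lov\'asz extension} of $\Phi:2^E\to\bbR$ is $\widehat\Phi(\bx)=\int_0^1\Phi(\{e:\bx(e)\ge t\})\,dt$.

\begin{lemma}[\cite{Lov}]\label{lem:lovasz}
Let $\Phi$ be submodular with $\Phi(\emptyset)=0$. Order $E$ as $e_1,\dots,e_n$ so that $\bx$ is non-increasing, and let $\btheta(e_i)=\Phi_{\{e_1,\dots,e_{i-1}\}}(e_i)$. Then $\widehat\Phi(\bx')\ge\widehat\Phi(\bx)+\btheta\cdot(\bx'-\bx)$ for every $\bx'\in[0,1]^E$.
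\end{lemma}

\begin{lemma}[Hoeffding's bound~\cite{Hoe}]
Let $X$ be a sum of independent random variables with ranges of lengths $a_1,a_2,\dots$. For $\lambda>0$, each of $\Pr[X\ge\E X+\lambda]$ and $\Pr[X\le\E X-\lambda]$ is at most $\exp(-2\lambda^2/\sum_ia_i^2)$.
\end{lemma}

\begin{lemma}[Sauer--Shelah lemma~\cite{Sau}]\label{lem:sauer}
If a family of subsets of $[n]$ has fewer than $2^h$ traces on every set of size $h$, then it has at most $(n+1)^h$ members.
\end{lemma}

\section{Reduction}\label{sec:red}

In this section, we deduce Theorems~\ref{the:lower} and~\ref{the:upper} from the following two theorems.

\begin{theorem}\label{the:hard}
There is a constant $C_0$ such that the following holds for all integers $h\ge1$, $k\ge C_0h^6$, and $n\ge k^6$. There are a set $E$ of size $n$, positive integers $W=2^{O(h^2\log^2k)}$ and $B<(k+1)W$, an integer function $p:E\to[W,B]$, a function $g_0:2^E\to\bbR$, and a random set $O\subseteq E$ with an associated function $g^O:2^E\to[0,k]$, such that:
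\begin{itemize}
\item[(i)] Always, $p(O)=B$ and $g^O$ is monotone submodular, with $g^O(\emptyset)=0$, $g^O(O)=k$, and $g^O(e)\le1+8h/k$ for all $e\in E$.
\item[(ii)] If $p(S)=B$, then $g_0(S)\le k-(k+41h)/\ee$.
\item[(iii)] For every fixed $S\subseteq E$, we have $\Pr[g^O(S)\ne g_0(S)]\le n^{-h/2}+2^{-\sqrt k}$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{the:exact}
There is an algorithm whose input is a monotone submodular function $g$ with $g(\emptyset)=0$, functions $\ell:E\to\bbR_+$, $p:E\to\{-P,\dots,P\}$ with $P\ge2$, and $w:E\to\bbR$, and numbers $B,B'$. It outputs a set $S$ with $p(S)=B$ and $w(S)\le B'$, or it reports failure. For every $O$ with $p(O)=B$ and $w(O)\le B'$, with probability at least $1/2$ it outputs a set with
\[
g(S)+\ell(S)\ge\Bigl(1-\frac1\ee\Bigr)g(O)+\ell(O)-O(\log^4P)\cdot\max_{e\in E}\ell(e).
\]
The running time is $n^{O(\log^4P)}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{the:lower}]
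Let $h=2d+2\le K^3$ and $k=K^{C_1}$. The constant $C_1$ is chosen so large that $k\ge C_0h^6$, $k\ge41h$, and $2^{\sqrt k}\ge4k\cdot2^K$. For large $C$ we have $n\ge k^6$, so Theorem~\ref{the:hard} applies. Define
\[
w=p/B,\qquad f=g^O+k\cdot p,\qquad f_0=g_0+k\cdot p .
\]
The set $O$ is optimal for $f$, and $f(O)=k(B+1)\le k(k+1)W$. Hence $\epsilon f(O)\le1$ if $C$ is large. Every marginal value of $e$ is at least $kp(e)$, so
\[
c_f\le\max_e\frac{g^O(e)}{kp(e)}\le\frac{1+8h/k}{kW},\qquad c_ff(O)\le k+8h+2 .
\]
An $\epsilon$-optimal algorithm therefore satisfies
\begin{equation}\label{eq:allowed}
\E[f(O)-f(S)]\le(k+8h+2)/\ee+1\le(k+8h+5)/\ee .
\end{equation}

Suppose that it makes at most $Q=\min\{n^d,2^K\}$ queries. Fix its random bits and run it on $f_0$ for at most $Q$ queries. The queries and the output $S$ of this run do not depend on $O$. By (iii), $f$ and $f_0$ agree on all these sets, except with probability $(Q+1)(n^{-d-1}+2^{-\sqrt k})\le1/k$.

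When they agree, the run on $f$ is identical. If $p(S)\le B-1$, then $f(O)-f(S)\ge k\ge(k+41h)/\ee$. If $p(S)=B$, then $f(O)-f(S)\ge(k+41h)/\ee$ by (ii). Averaging over $O$ and the random bits gives
\[
\E[f(O)-f(S)]\ge(1-1/k)(k+41h)/\ee\ge(k+41h-2)/\ee,
\]
which contradicts~\eqref{eq:allowed}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
Let $L=\log(1/\epsilon)$. For (i), take $K=\lceil L^2\rceil$ and $d=\lfloor\sqrt{L/C}/\log K\rfloor$. For (ii), take $d=d_0+1$, $K=\lfloor2^{\sqrt{L/C}/d}\rfloor$, and $n=\lfloor2^{K/d}\rfloor$. In both cases, for small $\epsilon$, Theorem~\ref{the:lower} applies and $n^d\le2^K$. So more than $n^d$ queries are needed. This is (i), and in (ii) it gives $T(\epsilon)>n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:upper}]
As in~\cite{SVW}, let $\ell(e)=f_{E-e}(e)$ and $g=f-\ell$. Then $g$ is monotone submodular, and $\ell(O)\ge(1-c_f)\sum_{e\in O}f(e)\ge(1-c_f)f(O)$. Consequently,
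\[
(1-1/\ee)g(O)+\ell(O)=(1-1/\ee)f(O)+\ell(O)/\ee\ge(1-c_f/\ee)f(O).
\]
The algorithm of~\cite{Svi} gives a number $V$ with $f(O)\le V\le2f(O)$, and we may assume that $V>0$. Let $P=\lceil C_2/\epsilon^2\rceil$ for a large constant $C_2$, and put
\[
p(e)=\lfloor P\ell(e)/V\rfloor\in\{0,\dots,P\},\qquad\ell'(e)=\ell(e)-(V/P)\,p(e)\in[0,V/P).
\]
For each $B\in\{0,\dots,P\}$, run the algorithm of Theorem~\ref{the:exact} on $(g,\ell',p,w,B,1)$ independently $\lceil\log_2(2/\epsilon)\rceil$ times. Return the best set found, or $\emptyset$ if there is none.

One of the choices is $B=p(O)$. For this choice, $\ell(S)-\ell(O)=\ell'(S)-\ell'(O)$ for every output $S$. Thus, with probability at least $1-\epsilon/2$, we find a set with
\[
f(S)\ge(1-1/\ee)g(O)+\ell(O)-O(\log^4P)\,V/P\ge(1-c_f/\ee-\epsilon/2)f(O).
\]
Taking expectations proves the guarantee. The running time is $n^{O(\log^4(1/\epsilon))}$.
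\end{proof}

\section{Proof of Theorem~\ref{the:hard}}\label{sec:hard}

Let $\kappa>0$ be a small absolute constant, to be fixed by Lemma~\ref{lem:sub}. In expressions such as $O(\kappa)$, the hidden constant does not depend on $\kappa$. Put
\[
\eta=h/k,\qquad D=50h/\kappa,\qquad N=1000k .
\]
We choose $C_0$ after $\kappa$, and so large that $8\eta\le\kappa$, $7D\le k$, and $k\ge10^4$.

\subsection{Weights and the hidden set}

Let $m=\lceil4(7D)^2\ln N\rceil$, which is $O(h^2\log k)$ once $\kappa$ is fixed. By Hoeffding's bound and the union bound, there are vectors $\bu_1,\dots,\bu_N\in\{-1,1\}^m$ with $|\bu_i\cdot\bu_j|\le m/(7D)$ for all $i\ne j$.

Let $T_0\subseteq[N]$ contain each index independently with probability $1/1000$. The most likely size of $T_0$ is $k$, and a sum of $k$ of our vectors takes at most $(k+1)^m$ values. Hence there is a vector $\bv$ with
\begin{equation}\label{eq:cond}
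\Pr\Bigl[|T_0|=k\text{ and }\sum_{j\in T_0}\bu_j=\bv\Bigr]\ge\frac1{(N+1)(k+1)^m}.
\end{equation}
Let $T$ be distributed as $T_0$ conditioned on this event. Partition $E$ into classes $E_1,\dots,E_N$ of size at least $n/(2N)$. The hidden set $O$ consists of one uniformly and independently chosen element of $E_j$ for each $j\in T$.

Let $W=(k+1)^{m+1}$. For $e\in E_j$, define
\[
p(e)=W+\sum_{t=1}^m\frac{1+\bu_j(t)}2(k+1)^{t-1}.
\]
The number $B=p(O)$ depends only on $\bv$, and $kW\le B<(k+1)W$. If $|S|>k$, then $p(S)>B$. If $|S|<k$, then $p(S)<B$. Adding $k$ weights produces no carries among the $m$ lowest digits in base $k+1$. Therefore
\begin{equation}\label{eq:exactset}
p(S)=B\quad\Longleftrightarrow\quad|S|=k\ \text{ and }\ \sum_j|S\cap E_j|\,\bu_j=\bv .
\end{equation}

Let $\bar\bu=\bv/k$, and define the symmetric matrix
\[
A_{ij}=\frac Dm(\bu_i-\bar\bu)\cdot(\bu_j-\bar\bu)-D\cdot[i=j],
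\]
where $[\cdot]$ denotes an indicator. The vector $\bar\bu$ is an average of $k\ge7D$ distinct vectors $\bu_j$. So $|\bu_i\cdot\bar\bu|$ and $\|\bar\bu\|^2$ are both at most $2m/(7D)$. Using also $\sum_{j\in T}(\bu_j-\bar\bu)=0$, we obtain
\begin{equation}\label{eq:A}
|A_{ij}|\le1\quad\text{and}\quad\sum_{j\in T}A_{ij}=-D\cdot[i\in T]\qquad\text{for all }i,j .
\end{equation}

\subsection{The function seen by the algorithm}

For $\bz\in[0,1]^E$, let $s=\bz(E)/k$, $\by(j)=\bz(E_j)/k$, and $\rho=\sum_j\by(j)^2$. Define the \emph{effective size}
\[
\Lambda(\bz)=(1+8\eta)s+\kappa\bigl(\by^\top A\by+s\rho\bigr).
\]
The term $\by^\top A\by$ penalizes exact solutions. The term $s\rho$ will prevent a query concentrated on a few classes from revealing whether they belong to $T$.

Throughout this section, $\partial_e$ denotes the scaled derivative $k\,\partial/\partial z_e$. For $e\in E_j$,
\begin{equation}\label{eq:dLambda}
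\partial_e\Lambda=1+8\eta+\kappa\bigl(2(A\by)(j)+\rho+2s\,\by(j)\bigr).
\end{equation}
On the domain $\Omega=\{\bz\in[0,1]^E:s\le6\}$, we have $\Lambda=s+O(\kappa)$ and $\partial_e\Lambda=1+O(\kappa)$. The second and third derivatives of $\Lambda$ are $O(\kappa)$ there, and the higher ones vanish.

We use two convex, non-increasing $C^1$ functions:
\[
\phi(t)=\begin{cases}\ee^{-t}&t\le1,\\ \ee^{-1}\bigl(\frac{4-t}3\bigr)^3&1\le t\le4,\\ 0&t\ge4,\end{cases}
\qquad
\psi(t)=\begin{cases}\ee^{-t}&t\le1,\\ \ee^{-1}\bigl(\frac{3-t}2\bigr)^2&1\le t\le3.\end{cases}
\]
Away from the breakpoints, they satisfy
\begin{equation}\label{eq:profiles}
|\phi'|\le2\phi''\qquad\text{and}\qquad\psi\le|\psi'|\le2\psi'' .
\end{equation}
Set $g_0(S)=k\bigl(1-\phi(\Lambda(\bone_S))\bigr)$ if $|S|<5k$, and $g_0(S)=k$ otherwise.

\begin{lemma}\label{lem:dent}
If $p(S)=B$, then $g_0(S)\le k-(k+41h)/\ee$.
\end{lemma}
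\begin{proof}
Let $\bz=\bone_S$. By~\eqref{eq:exactset}, we have $s=1$ and $\sum_j\by(j)(\bu_j-\bar\bu)=0$. Hence $\by^\top A\by=-D\rho$. The numbers $k\by(j)$ are nonnegative integers with sum $k$, so $\rho\ge1/k$. Therefore
\[
\Lambda(\bz)\le1+8\eta-\kappa(D-1)/k\le1-41\eta,
\]
and $\phi(\Lambda(\bz))\ge(1+41\eta)/\ee$.
\end{proof}

\subsection{Planting the optimal solution}\label{subsec:planted}

For $a\le1$ and $r\in\bbR$, define
\[
H(a,r)=\begin{cases}\phi(a+r)&\text{if }a\le\max\{0,(r-1)/2\},\\ (1-a)\psi(r)&\text{otherwise.}\end{cases}
\]
The second case occurs only for $r<3$. We check that the two formulas match on their common boundary. For $r\le1$ and $a=0$, both have value $\ee^{-r}$ and gradient $-\ee^{-r}(1,1)$. For $1\le r\le3$ and $a=(r-1)/2$, both have value $(1-a)^3/\ee$ and gradient $-\ee^{-1}(1-a)^2(1,1)$. Thus $H$ is $C^1$ with a locally Lipschitz gradient. Also, $H\ge0$, $H(1,r)=0$, and $H(a,r)=0$ whenever $a+r\ge4$.

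Fix $O$. For $\bz\in\Omega$, let $\bz'$ be obtained from $\bz$ by setting the coordinates in $O$ to zero. Define
\begin{gather*}
\xi=\bz(O)/k,\qquad\mu_o=(\partial_o\Lambda)(\bz')\quad(o\in O),\qquad\sigma=\frac1k\sum_{o\in O}\mu_o-1,\\
\Delta=\Lambda(\bz)-\Lambda(\bz')-\frac1k\sum_{o\in O}\bz(o)\mu_o .
\end{gather*}
Fix a smooth function $\zeta:\bbR\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let
\[
\chi=\zeta(\xi/\eta)\,\zeta(7-\sigma/\eta),\qquad
a=-\sigma+\frac1k\sum_{o\in O}\bz(o)\mu_o+\chi\Delta,\qquad
r=\Lambda(\bz')+\sigma .
\]
These quantities have the following properties on $\Omega$.

\begin{itemize}
\item[(a)] The functions $\mu_o$, $\sigma$, and $r$ depend only on $\bz'$. We have $\mu_o=1+O(\kappa)$, and the first and second derivatives of $\mu_o$ and $\sigma$ are $O(\kappa)$. Hence $\partial_er=1+O(\kappa)$ for $e\notin O$, and the second derivatives of $r$ are $O(\kappa)$.

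\item[(b)] We have $a+r=\Lambda-(1-\chi)\Delta$. This function equals $s+O(\kappa)$, its first derivatives are $1+O(\kappa)$, and its second derivatives are $O(\kappa)$.

To see this, write $\Delta$ as a Taylor remainder:
\[
\Delta=\frac1{k^2}\sum_{o,o'\in O}\bz(o)\bz(o')\int_0^1(1-t)\,(\partial_o\partial_{o'}\Lambda)\bigl(\bz'+t(\bz-\bz')\bigr)\,dt .
\]
So $\Delta$ and its first and second derivatives are $O(\kappa\xi^2)$, $O(\kappa\xi)$, and $O(\kappa)$, respectively. The first and second derivatives of $\chi$ are $O(1/\eta)$ and $O(1/\eta^2)$, and they vanish unless $\xi\le2\eta$. The claim follows from the product rule.

\item[(c)] On the closed set $\{\xi\le2\eta,\ \sigma\ge5\eta\}$, we have $a\le-5\eta+2\eta(1+O(\kappa))<0$. Outside this set, $\chi=0$ and $1-a=\frac1k\sum_{o\in O}(1-\bz(o))\mu_o\ge0$. In particular, $a\le1$ everywhere.
\end{itemize}

Let $\Gamma(\bz)=H(a,r)$. By (b), $\Gamma$ vanishes when $5\le s\le6$, so we extend it by zero to the whole cube. Define $g^O(S)=k(1-\Gamma(\bone_S))$. By (b) and (c),
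\begin{equation}\label{eq:agree}
\Gamma(\bz)=\phi(\Lambda(\bz))\qquad\text{whenever }\bz\in\Omega,\ \xi\le\eta,\text{ and }\sigma\ge6\eta .
\end{equation}

\begin{lemma}\label{lem:sub}
If $\kappa$ is a sufficiently small absolute constant, then $g^O$ is monotone submodular. Moreover, $g^O(\emptyset)=0$, $g^O(O)=k$, and $g^O(e)\le1+8\eta$ for all $e\in E$.
\end{lemma}
\begin{proof}
The function $\Gamma$ is $C^1$ with a Lipschitz gradient. It therefore suffices for the first claim to show that $\partial_e\Gamma\le0$ and $\partial_e\partial_{e'}\Gamma\ge0$ almost everywhere in $\Omega$, for all $e,e'\in E$ (possibly equal).

The function $\Gamma$ is smooth except where $a=\max\{0,(r-1)/2\}$, $a+r\in\{1,4\}$, or $r=1$. These sets have measure zero. Indeed, a coordinate in $O$ strictly increases $a$ and does not change $r$, and a coordinate outside $O$ strictly increases $r$. We consider the two remaining cases.

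Suppose that $a<\max\{0,(r-1)/2\}$. Then $\Gamma=\phi(a+r)$ near $\bz$. By (b) and~\eqref{eq:profiles},
\[
\partial_e\Gamma=(1+O(\kappa))\phi'\le0,\qquad\partial_e\partial_{e'}\Gamma=(1+O(\kappa))\phi''+O(\kappa)\phi'\ge0 .
\]

Suppose that $a>\max\{0,(r-1)/2\}$. By (c), near $\bz$ we have
\[
\Gamma=\frac1k\sum_{o\in O}(1-\bz(o))M_o,\qquad\text{where }M_o=\mu_o\psi(r)\ge0 .
\]
The function $M_o$ depends only on $\bz'$. For $e,e'\notin O$, (a) and~\eqref{eq:profiles} give
\begin{align*}
\partial_eM_o&=(1+O(\kappa))\psi'+O(\kappa)\psi\le0,\\
\partial_e\partial_{e'}M_o&=(1+O(\kappa))\psi''+O(\kappa)(|\psi'|+\psi)\ge0 .
\end{align*}
Hence $\partial_e\Gamma\le0$ and $\partial_e\partial_{e'}\Gamma\ge0$. For $o,o'\in O$, we have $\partial_o\Gamma=-M_o\le0$, $\partial_o\partial_{o'}\Gamma=0$, and $\partial_o\partial_e\Gamma=-\partial_eM_o\ge0$. This proves the first claim.

At the origin, $\xi=0$ and $\sigma=8\eta$, so~\eqref{eq:agree} holds in a neighborhood. Thus $\Gamma(0)=1$ and $\partial_e\Gamma(0)=-(1+8\eta)$. Since $\Gamma$ is convex in each coordinate, $g^O(e)\le1+8\eta$. At $\bz=\bone_O$, (c) gives $a=1$, so $\Gamma=0$.
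\end{proof}

\subsection{Putting things together}

\begin{proof}[Proof of Theorem~\ref{the:hard}]
Parts (i) and (ii) follow from Lemmas~\ref{lem:sub} and~\ref{lem:dent}. For (iii), fix $S$. Both functions equal $k$ if $|S|\ge5k$, and both vanish on $\emptyset$. So assume that $0<|S|<5k$.

Let $\by,\rho$ be computed from $\bz=\bone_S$, and let $\by',\rho'$ be computed from $\bz'$. Note that $\by$ and $\rho$ do not depend on $O$. Consider the events
\[
\mathcal E_1:\ |S\cap O|\le h,\qquad\mathcal E_2:\ \by(T)\le\frac1{100}+\frac{k\rho}{4D}.
\]
Suppose that both occur. Then $\xi\le\eta$. The vector $\by-\by'$ has at most $h$ nonzero entries, each equal to $1/k$, so $\rho\le2\rho'+2\eta/k$. By~\eqref{eq:A} and~\eqref{eq:dLambda},
\[
\sigma\ge8\eta+\kappa\rho'-\frac{2\kappa D}k\,\by'(T)
\ge8\eta+\Bigl(\frac{\kappa\rho}2-\eta\Bigr)-\Bigl(\eta+\frac{\kappa\rho}2\Bigr)=6\eta .
\]
Here we used $\by'\le\by$ and $2\kappa D/k=100\eta$. Now~\eqref{eq:agree} gives $g^O(S)=g_0(S)$.

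It remains to bound the probabilities that the two events fail. Any $h$ given elements all lie in $O$ with probability at most $(2N/n)^h$. Since $n\ge k^6$ and $k\ge10^4$,
\[
\Pr[\neg\mathcal E_1]\le(10kN/n)^h\le n^{-h/2}.
\]
For $\mathcal E_2$, first consider the unconditioned set $T_0$. We have $\E[\by(T_0)]\le1/200$. The number $\lambda=1/200+k\rho/(4D)$ satisfies $\lambda^2\ge k\rho/(200D)$ by the AM--GM inequality. By Hoeffding's bound, $\by(T_0)$ exceeds its mean by $\lambda$ with probability at most $\exp(-2\lambda^2/\rho)\le\exp(-k/(100D))$. By~\eqref{eq:cond},
\[
\Pr[\neg\mathcal E_2]\le(N+1)(k+1)^m\exp\bigl(-k/(100D)\bigr)\le2^{-\sqrt k}.
\]
The last inequality holds for large $C_0$, because $k/D=\Omega(k^{5/6})$ and $m\log k=O(k^{1/3}\log^2k)$.
\end{proof}

\section{Proof of Theorem~\ref{the:exact}}\label{sec:alg}

Section~\ref{subsec:simplex} gives a subroutine that satisfies a few equations approximately. Section~\ref{subsec:absorb} builds the sets that repair its errors. Section~\ref{subsec:final} combines the two.

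\subsection{A simplex method for submodular objectives}\label{subsec:simplex}

\begin{lemma}\label{lem:simplex}
Let $|E|\le n$. Let $g$ be monotone submodular with $g(\emptyset)=0$, and let $\ell:E\to\bbR_+$. Suppose that $g(e)+\ell(e)\le M$ for all $e$. Let $A$ be an integer matrix with rows $A_1,\dots,A_d$ and entries in $[-n,n]$, and let $\bb=A\bone_O$ for an unknown set $O$. Given $g,\ell,M,A,\bb$, we can compute in time $n^{O(d^3)}$ a set $U$ such that
\begin{itemize}
\item[(i)] $|A_i\bone_U-\bb(i)|\le d\|A_i\|_\infty+1$ for every $i\in[d]$, and
\item[(ii)] $g(U)+\ell(U)\ge(1-1/\ee)g(O)+\ell(O)-(2d+1)M$ with probability at least $1/2$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The polytope.} The number $D=d!\,n^d$ bounds the absolute values of all minors of $[A\ I]$. Let ${\bm\beta}(i)=(4D)^{-i}$ and $\tau=(4D)^{-d-1}=n^{-O(d^3)}$. Consider
\[
\mathcal P=\{(\bx,\by)\in[0,1]^E\times[0,1]^d:A\bx+\by=\bb+{\bm\beta}\},
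\]
which contains $(\bone_O,{\bm\beta})$. At a vertex there are $d$ basic variables, and all other variables are $0$ or $1$. By Cramer's rule, a basic variable has the form $(t+\bv\cdot{\bm\beta})/t'$. Here $t,t'$ are integers with $1\le|t'|\le D$, and $\bv$ is a nonzero integer vector with $\|\bv\|_\infty\le D$. Summing geometric series gives $\frac23(4D)^{-d}\le|\bv\cdot{\bm\beta}|\le\frac13$. So every basic variable is at distance at least $\tau$ from the integers.

In particular, no vertex is degenerate. Each nonbasic variable $j$ defines an edge direction ${\bm\delta}^j$, which moves $j$ into $[0,1]$ at unit speed and adjusts only the basic variables. It has at most $d+1$ nonzero entries, each of absolute value at most $D$. At the other end of the edge, the variable $j$ is either basic or at its other bound. Thus the step along ${\bm\delta}^j$ has length at least $\tau$.

If $M=0$, we return $\{e:\bx(e)=1\}$ for any vertex. Assume from now on that $M>0$.

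\emph{The potential.} Following~\cite{FW,SVW}, let
\[
\Phi(S)=\ell(S)+\int_0^1\frac{\ee^{t-1}}t\,G(t\bone_S)\,dt .
\]
This function is monotone submodular, $\Phi(\emptyset)=0$, and
\[
\gamma_S(e):=\Phi(S+e)-\Phi(S-e)=\ell(e)+\int_0^1\ee^{t-1}\frac{\partial G}{\partial x_e}(t\bone_S)\,dt\in[0,M].
\]
We can estimate $\gamma_S(e)$ by sampling $t$ and $R(t\bone_S)$. By~\eqref{eq:grad} and by integration by parts, respectively,
\begin{align}
\gamma_S(O)&\ge\ell(O)+(1-1/\ee)g(O)-\int_0^1\ee^{t-1}G(t\bone_S)\,dt,\label{eq:gO}\\
\gamma_S(S)&=\ell(S)+g(S)-\int_0^1\ee^{t-1}G(t\bone_S)\,dt.\label{eq:gS}
\end{align}

\emph{Pivoting.} At a vertex $(\bx,\by)$, let $U=\{e:\bx(e)=1\}$. Let $e_1,\dots,e_q$ be the elements on which $\bx$ is fractional, in non-increasing order of $\bx$. We have $q\le d$. Let $U^+=U\cup\{e_1,\dots,e_q\}$, and define
\[
\btheta(e)=\gamma_U(e)\ \ (e\in U),\qquad
\btheta(e_i)=\Phi_{U\cup\{e_1,\dots,e_{i-1}\}}(e_i),\qquad
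\btheta(e)=\gamma_{U^+}(e)\ \ (e\notin U^+).
\]
We set $\btheta=0$ on the slack variables.

Let $(\bx',\by')$ be the neighboring vertex in direction ${\bm\delta}^j$. Order $E$ by listing $U$, then $e_1,\dots,e_q$, and then the remaining elements. If $j\in U$, put $j$ last in $U$. If $j\in E\setminus U^+$, put $j$ first among the remaining elements. The vector in Lemma~\ref{lem:lovasz} for this order agrees with $\btheta$ on the support of $\bx'-\bx$. Hence
\begin{equation}\label{eq:pivot}
\widehat\Phi(\bx')\ge\widehat\Phi(\bx)+\btheta\cdot(\bx'-\bx).
\end{equation}

Let $\mu=M/(3n)$. The algorithm starts from any vertex, found by linear programming. At each vertex it estimates every entry of $\btheta$ to within $\mu/((d+1)D)$, which determines each $\btheta\cdot{\bm\delta}^j$ to within $\mu$. If some estimated value is at least $2\mu$, it moves along that edge. Otherwise it returns $U$.

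If the estimates are accurate, then~\eqref{eq:pivot} shows that each move raises $\widehat\Phi\in[0,nM]$ by at least $\tau\mu$. So there are at most $3n^2/\tau$ moves, and we stop after this many in any case. By Hoeffding's bound, $n^{O(d^3)}$ samples make all estimates accurate with probability at least $1/2$.

\emph{The output.} Part (i) holds because $\|A\bx-\bb\|_\infty\le1$ and $\bx$ has at most $d$ fractional entries. For (ii), assume that the estimates are accurate. At the final vertex, $\btheta\cdot{\bm\delta}^j\le3\mu$ for each of the at most $n$ nonbasic variables. The vector from this vertex to $(\bone_O,{\bm\beta})$ is a combination of the ${\bm\delta}^j$ with coefficients in $[0,1]$. Hence $\btheta\cdot(\bone_O-\bx)\le M$.

By submodularity, $\btheta(e)\ge\gamma_{U^+}(e)$ for every $e\in E$. Also, $\btheta\cdot\bx\le\gamma_U(U)+dM$. Therefore
\[
\gamma_{U^+}(O)-\gamma_U(U)\le(d+1)M .
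\]
Apply~\eqref{eq:gO} to $U^+$ and~\eqref{eq:gS} to $U$. Since $G(t\bone_{U^+})\le G(t\bone_U)+dM$, we obtain (ii).
\end{proof}

\subsection{Absorbers, flexible elements, and rigid elements}\label{subsec:absorb}

Fix $O$ and a set $E'\subseteq E$. Let $h$ be the least positive integer with $2^h>hP+1$. Then $2\le h=O(\log P)$. Let $L=3h^2$.

The \emph{span} of a sequence of integers is the set of their linear combinations with coefficients in $\{-1,0,1\}$. Call a sequence in $\{-P,\dots,P\}$ \emph{independent} if no term lies in the span of the preceding terms. The subset sums of an independent sequence are distinct. Since $h$ terms have at most $hP+1$ different subset sums, an independent sequence has fewer than $h$ terms.

To \emph{flip} a set $Z$ means to take the symmetric difference with it. Let
\[
\hat p(Z)=p(O\triangle Z)-p(O),\qquad\hat w(Z)=w(O\triangle Z)-w(O).
\]
Both functions are additive over disjoint sets. An \emph{exchange} is a nonempty set $Z\subseteq E'$ with $|Z|\le h$, $\hat p(Z)=0$, and $\hat w(Z)\le0$. An \emph{absorber} is a possibly empty sequence of disjoint exchanges $Z_1,\dots,Z_q$ with marked elements $e_i\in Z_i$, such that $p(e_1),\dots,p(e_q)$ is independent. Its span is the span of this sequence. An absorber contains fewer than $h^2$ elements.

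\begin{lemma}\label{lem:absorb}
For each $\alpha$ in the span of an absorber, there is a \emph{price} $\omega\in\bbR$ with the following property. The absorber contains sets $Z^+$ and $Z^-$ with $\hat p(Z^\pm)=\pm\alpha$ and $\hat w(Z^\pm)\le\pm\omega$. The price and the two sets can be computed from the absorber and its intersection with $O$.
\end{lemma}
\begin{proof}
Since $\hat p(e_i)=\pm p(e_i)$, we can write $\alpha=\sum_it_i\hat p(e_i)$ with $t_i\in\{-1,0,1\}$. Let $\omega=\sum_it_i\hat w(e_i)$. Note that $\hat p(Z_i-e_i)=-\hat p(e_i)$ and $\hat w(Z_i-e_i)\le-\hat w(e_i)$. Let $Z^+$ consist of the elements $e_i$ with $t_i=1$ and the sets $Z_i-e_i$ with $t_i=-1$. Define $Z^-$ in the same way from the coefficients $-t_i$.
\end{proof}

Choose $2L$ absorbers one after another. Each is disjoint from the earlier ones and cannot be extended subject to this condition. Consider an element $e\in E'$ outside all of them. We call $e$ \emph{flexible} if $p(e)$ lies in the span of every absorber, and \emph{rigid} otherwise. Let $E_{\rm F}$ and $E_{\rm R}$ be the sets of flexible and rigid elements. Both sets are determined by the absorbers.

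\begin{lemma}\label{lem:rigid}
Given $E_{\rm R}$, we can compute in time $n^{O(h)}$ a list of sets that contains $O\cap E_{\rm R}$.
\end{lemma}
\begin{proof}
The set $E_{\rm R}$ contains no exchange. Otherwise, mark any element $e$ of such an exchange. We could then append the exchange to an absorber whose span misses $p(e)$, contrary to the choice of that absorber.

For $Y\subseteq X\subseteq E_{\rm R}$, say that $Y$ is \emph{stable in $X$} if no nonempty $Z\subseteq X$ with $|Z|\le h$ satisfies $p(Y\triangle Z)=p(Y)$ and $w(Y\triangle Z)\le w(Y)$. We have just shown that $O\cap E_{\rm R}$ is stable in $E_{\rm R}$. If $Y$ is stable in $X$ and $X'\subseteq X$, then $Y\cap X'$ is stable in $X'$.

If $|X'|=h$, then two different stable sets in $X'$ have different values of $p$. Otherwise, the heavier one (or either one, in case of a tie) could be flipped to the other. So there are at most $hP+1<2^h$ of them. By Lemma~\ref{lem:sauer}, every $X\subseteq E_{\rm R}$ has at most $(n+1)^h$ stable sets.

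Stability can be tested in time $n^{O(h)}$. We list the stable sets in $E_{\rm R}$ by adding the elements to $X$ one at a time, and keeping the stable extensions of the previous list.
\end{proof}

\subsection{Putting things together}\label{subsec:final}

\begin{proof}[Proof of Theorem~\ref{the:exact}]
We describe the algorithm for correct guesses about $O$. The actual algorithm tries all guesses and abandons a guess if some step cannot be carried out. It discards every resulting set that violates the constraints, and it returns a remaining set that maximizes $g+\ell$.

\emph{Step 1: valuable elements.} If $|O|\le12h^4$, guess $O$ and stop. Otherwise, order $O$ greedily by marginal value under $g$, and guess the set $Q$ of its first $12h^4$ elements. Let $M_g=g(Q)/(12h^4)$ and
\[
E'=\{e\in E\setminus Q:g_Q(e)\le M_g\}.
\]
The greedy marginals are non-increasing, so $O\setminus Q\subseteq E'$. Put $M=M_g+\max_e\ell(e)$. For a set that contains $Q$, flipping one element of $E'$ changes $g+\ell$ by at most $M$.

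\emph{Step 2: absorbers and rigid elements.} Guess the $2L$ absorbers of Section~\ref{subsec:absorb} and their intersections with $O$. Compute $E_{\rm F}$ and $E_{\rm R}$, and guess $O\cap E_{\rm R}$ from the list in Lemma~\ref{lem:rigid}. Now $O$ is known outside $E_{\rm F}$.

\emph{Step 3: coordinates and prices.} Choose a maximal independent sequence ${\bm\alpha}=(\alpha_1,\dots,\alpha_m)$ among the values $p(e)$, $e\in E_{\rm F}$. Then $m<h$, and each $e\in E_{\rm F}$ has a vector $\bu(e)\in\{-1,0,1\}^m$ with $p(e)={\bm\alpha}\cdot\bu(e)$.

Each $\alpha_j$ lies in the span of every absorber, so Lemma~\ref{lem:absorb} gives it $2L$ prices. Let $\omega_j$ be the $L$-th smallest of them. Then:
\begin{itemize}
\item at least $L$ absorbers can change $p$ by $\alpha_j$ while changing $w$ by at most $\omega_j$, and
\item at least $L$ absorbers can change $p$ by $-\alpha_j$ while changing $w$ by at most $-\omega_j$.
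\end{itemize}
Define the \emph{residual weight} $r(e)=w(e)-{\bm\omega}\cdot\bu(e)$ for $e\in E_{\rm F}$.

\emph{Step 4: large residual weights.} Let $E^-=\{e\in E_{\rm F}:r(e)<0\}$. If $(O\cap E_{\rm F})\triangle E^-$ has at most $h+2$ elements, guess it; this determines $O$, and we stop. Otherwise, guess a set $J$ of $h+2$ of its elements with the largest values of $|r|$. Let
\[
\rho=\min_{e\in J}|r(e)|,\qquad E_1=\{e\in E_{\rm F}\setminus J:|r(e)|\le\rho\}.
\]
The set $O$ disagrees with $E^-$ on $J$ and agrees with it on $E_{\rm F}\setminus(E_1\cup J)$. Hence $O_0=O\setminus E_1$ is known, and it contains $Q$. Write $O_1=O\cap E_1$.

\emph{Step 5: the simplex method.} For $e\in E_1$, let $\bar r(e)=\lfloor nr(e)/\rho\rfloor\in[-n,n]$, or $\bar r(e)=0$ if $\rho=0$. Let $A$ be the matrix with columns $(\bu(e),\bar r(e))$ for $e\in E_1$. It has $d=m+1\le h$ rows. Guess $A\bone_{O_1}$, and apply Lemma~\ref{lem:simplex} to $g_{O_0}$ and $\ell$ on $E_1$.

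By part (i) of the lemma, the output $U$ satisfies $\|\bu(U)-\bu(O_1)\|_\infty\le h+1$ and
\[
r(U)\le\frac\rho n\bigl(\bar r(U)+n\bigr)\le\frac\rho n\bigl(\bar r(O_1)+hn+1+n\bigr)\le r(O_1)+(h+2)\rho .
\]
By part (ii), with probability at least $1/2$, the set $S_0=O_0\cup U$ satisfies
\begin{equation}\label{eq:S0}
g(S_0)+\ell(S_0)\ge(1-1/\ee)g(O)+\ell(O)+g(O_0)/\ee-(2h+1)M .
\end{equation}

\emph{Step 6: repair.} Let $S_1=S_0\triangle J$. Flipping $J$ lowers the residual weight by $\sum_{e\in J}|r(e)|\ge(h+2)\rho$. Thus $r(S_1\cap E_{\rm F})\le r(O\cap E_{\rm F})$. The integer vector
\[
\bv=\bu(O\cap E_{\rm F})-\bu(S_1\cap E_{\rm F})
\]
is known from the guesses, and $\|\bv\|_1\le(h-1)(2h+3)\le L$. Since $S_1$ agrees with $O$ outside $E_{\rm F}$,
\[
p(S_1)=p(O)-{\bm\alpha}\cdot\bv,\qquad w(S_1)\le w(O)-{\bm\omega}\cdot\bv .
\]
For each $j$, use $|\bv(j)|$ previously unused absorbers. Each of them changes $p$ by $\operatorname{sign}(\bv(j))\alpha_j$ and changes $w$ by at most $\operatorname{sign}(\bv(j))\omega_j$. A suitable absorber is always available, because at least $L$ are suitable and fewer than $L$ have been used. The resulting set $S$ satisfies $p(S)=p(O)=B$ and $w(S)\le w(O)\le B'$.

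\emph{The objective value.} Step 6 flips at most $h+2+Lh^2$ elements, all in $E'$. Together with the last term in~\eqref{eq:S0}, the total loss is at most $(3h^4+3h+3)M\le4h^4M$. On the other hand, $g(O_0)/\ee\ge g(Q)/\ee\ge4h^4M_g$. Therefore
\[
g(S)+\ell(S)\ge(1-1/\ee)g(O)+\ell(O)-4h^4\max_e\ell(e).
\]

\emph{The running time.} The set $Q$ and the absorbers are described by a list of $O(h^4)$ elements, each with $O(1)$ additional bits. The other guesses have $n^{O(h)}$ possibilities. Each guess is processed in time $n^{O(h^3)}$. The total is $n^{O(h^4)}=n^{O(\log^4P)}$.
\end{proof}

\section{Exact Linear Constraints}\label{sec:app}

In this section, we consider maximizing a monotone submodular function $g$ with $g(\emptyset)=0$ subject to $d$ linear equations and inequalities, none of which may be violated. The coefficients are integers of absolute value at most $\Delta$. This includes mixed packing and covering constraints~\cite{MSSU} with such coefficients.

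\begin{corollary}
Given a feasible instance, we can find a feasible set of value at least $(1-1/\ee)$ times the optimum, with probability at least $1/2$, in time $n^{O(d^4\log^4(n\Delta))}$. One further inequality with arbitrary real coefficients may be added.
\end{corollary}
\begin{proof}
Let $A$ be the integer coefficient matrix. Guess the value $\bb=A\bone_O$, which has at most $(2n\Delta+1)^d$ possibilities. Every entry of $A\bone_S-\bb$ has absolute value at most $2n\Delta$. Hence $A\bone_S=\bb$ is equivalent to the single equation
\[
\sum_{i=1}^d(2n\Delta+1)^{i-1}\bigl(A_i\bone_S-\bb(i)\bigr)=0 .
\]
Apply Theorem~\ref{the:exact} with $\ell=0$ and $P=(n\Delta)^{O(d)}$, using $w$ for the real inequality.
\end{proof}

\begin{corollary}
Attaining the ratio $1-1/\ee$, in expectation or with constant probability, requires $n^{\Omega(\sqrt{\log n}/\log\log n)}$ value queries. This holds even for a single equation with coefficients in $[n]$.
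\end{corollary}
\begin{proof}
Use the functions $g^O$ and the constraint $p(S)=B$ from the proof of Theorem~\ref{the:lower}, with the parameters of Corollary~\ref{cor:lower}(i) and $\epsilon=1/n$. The coefficients satisfy $p(e)\le B\le1/\epsilon=n$, and the optimum is $k$. As in that proof, with probability at least $1-1/k$, an algorithm with too few queries obtains a value of at most $k-(k+41h)/\ee$. This value is less than $(1-1/\ee)k$. The expected value is at most $k-(k+41h-2)/\ee$, which is also less than $(1-1/\ee)k$.
\end{proof}

\end{document}
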